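# A SHORT PROOF OF THE EQUALITY OF LAGRANGEAN BOUNDS FOR MULTICOMMODITY CAPACITATED NETWORK DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the strong and the extended formulations of multicommodity capacitated network design, Gendron and Crainic proved that two Lagrangean relaxations and a Lagrangean decomposition all give the bound of the continuous relaxation. They also ordered these four bounds for the weak formulation. This paper proves their theorem in full, treating the three Lagrangean duals together. One substitution bounds them from above, and one inequality bounds them from below. The proof assumes only compactness and elementary calculus. It also applies to the version of the theorem with additional linear inequalities on the design variables, in which the continuous bound may be weaker.

**Key words:** Network design, Lagrangean relaxation, Lagrangean decomposition.

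**Résumé**

Pour les formulations forte et étendue du problème de conception de réseau multiproduit avec capacités, Gendron et Crainic ont démontré que deux relaxations lagrangiennes et une décomposition lagrangienne donnent la borne de la relaxation continue. Ils ont aussi ordonné ces quatre bornes pour la formulation faible. Nous redémontrons leur théorème en traitant ensemble les trois duaux lagrangiens, à l'aide de la compacité et du calcul différentiel élémentaire seulement. La preuve s'applique aussi à la version du théorème avec des inégalités linéaires supplémentaires sur les variables de conception, où la borne continue peut être plus faible.

**Mots-clés :** Conception de réseau, relaxation lagrangienne, décomposition lagrangienne.

## 1 Introduction

Fixed charge network design models describe the choice of which links to open in a transportation or telecommunication system, and how to route demand over them. Lower bounds for these models are commonly computed by dropping integrality, by dualizing one family of constraints, or by duplicating the variables and dualizing the copy constraints. Gendron and Crainic [5] compared these approaches on three formulations. Their central theoretical result [5, Proposition 3] is that, on the two tighter formulations, all four bounds they consider coincide.

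Their proof converts each Lagrangean dual into a primal problem over convex hulls, using theorems of Geoffrion [6] and of Guignard and Kim [7]. It then compares the feasible sets two at a time, the main comparison being an argument by contradiction on extreme points. Our objective is to dispense with all of these steps. We work directly with the definitions of the duals, never describe or optimize over the convex hull of a subproblem, and quote no theorem of optimization.

Section 2 recalls the formulations and reviews earlier work. Section 3 defines the relaxations and contains the proofs. Section 4 compares the argument with the existing ones.

## 2 Formulations

This section states the three formulations of [5] and puts them in a common form. It ends with an account of related results and of the ideas we borrow.

### 2.1 Weak Formulation

Let $(N,A)$ be a finite directed network, and let $\delta^+(i)$ and $\delta^-(i)$ be the sets of arcs leaving and entering node $i$. Each commodity $p$ in a finite set $P$ has origins $k\in O(p)$ with supplies $o_k^p$, and destinations $l\in D(p)$ with demands $d_l^p$. Put $s_i^p=o_i^p$ at an origin, $s_i^p=-d_i^p$ at a destination, and $s_i^p=0$ elsewhere. Arc $a$ has routing costs $c_a^p$, a fixed cost $f_a$, a total capacity $u_a\ge0$ and partial capacities $b_a^p\ge0$.

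The *weak formulation* $W$ minimizes $\sum_{a,p}c_a^px_a^p+\sum_af_ay_a$ over flows $x$ and designs $y\in\{0,1\}^A$, subject to:

- *Flow conservation constraints*
$$\sum_{a\in\delta^+(i)}x_a^p-\sum_{a\in\delta^-(i)}x_a^p=s_i^p\qquad\forall i\in N,\ p\in P\tag{1}$$

- *Nonnegativity and capacity constraints*
$$0\le x_a^p\le b_a^p,\qquad\sum_{p'\in P}x_a^{p'}\le u_a\qquad\forall a\in A,\ p\in P\tag{2}$$

- *Weak linking constraints*
$$\sum_{p\in P}x_a^p\le u_ay_a\qquad\forall a\in A\tag{3}$$

### 2.2 Strong Formulation

The *strong formulation* $S$ consists of $W$ together with:

- *Strong linking constraints*
$$x_a^p\le b_a^py_a\qquad\forall a\in A,\ p\in P\tag{4}$$

### 2.3 Extended Formulation

The *extended formulation* $E$ has flow variables $w_a^{pkl}\ge0$, for $k\in O(p)$ and $l\in D(p)$. The objective and constraints (2)–(4) are kept, with $x_a^p$ read as an abbreviation for $\sum_{k,l}w_a^{pkl}$. In place of (1), the following constraints are imposed for all admissible indices:

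- *Flow conservation constraints*
$$\sum_l\sum_{a\in\delta^+(k)}w_a^{pkl}=o_k^p,\qquad\sum_k\sum_{a\in\delta^-(l)}w_a^{pkl}=d_l^p,\qquad\sum_{a\in\delta^+(i)}w_a^{pkl}=\sum_{a\in\delta^-(i)}w_a^{pkl}\quad(i\ne k,l)\tag{5}$$

- *Extended linking constraints*
$$\sum_lw_a^{pkl}\le\min(b_a^p,o_k^p)\,y_a,\qquad\sum_kw_a^{pkl}\le\min(b_a^p,d_l^p)\,y_a\tag{6}$$

### 2.4 Common Form

In each formulation, let $v$ be the vector of flow variables ($x$ or $w$), let $v_a$ be its block on arc $a$, and put $z=(v,y)$. The nonnegativity and capacity constraints define a compact convex set $V$ of flows. Put $Y=\{0,1\}^A$ and $\bar Y=[0,1]^A$. The formulation then reads
$$\min\{qz:\ z\in V\times Y,\ Gz\le e,\ Hz\le0\}.$$
Here $Gz\le e$ lists the flow conservation equations, each as two inequalities, and $Hz\le0$ lists the linking constraints. Three properties can be read off the constraints:

- **(i)** The flow conservation constraints do not involve $y$.
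- **(ii)** Each linking constraint has the form $\rho v_a\le\beta y_a$ for a single arc $a$, with $\rho$ a row vector and $\beta\ge0$.
- **(iii)** In $S$ and $E$, the conditions $v\ge0$, $y\le1$ and $Hz\le0$ imply $v\in V$.

### 2.5 Related Results and Methods

The relaxations of [5] are studied further by Crainic, Frangioni and Gendron [2], and by Gendron [4]. Akhavan Kazemzadeh et al. [1] take the equality of the classical bounds as a starting point and construct stronger, node-based relaxations. Dey, Meunier and Morán [3] examine the hypotheses under which Geoffrion's primal interpretation holds.

The shortest earlier argument known to us uses Geoffrion's *integrality property* [6]. One checks that each subproblem keeps its value when integrality is dropped, which can be done arc by arc for the linking subproblem. One then applies [6] to the two relaxations and [7] to the decomposition. Gendron and Crainic mention this route for the flow subproblem.

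The two devices used below are not new. The first is to scale the flow on an arc in proportion to its design variable. It appears inside the extreme point argument of [5]. It also underlies the perspective formulations for arbitrary sets of indicator vectors given by Wei, Gómez and Küçükyavuz [11], and by Shafiee and Kılınç-Karzan [10]. The second is to read multipliers off a quadratic penalty, as in McShane [9]. Korman, McCann and Seis [8] prove linear programming duality in this way. Our contribution is to combine these devices into a direct proof for all three duals at once.

## 3 Relaxations

We first write down the four bounds. We then prove the theorem, and finally carry the proof over to formulations with additional inequalities on the design variables.

### 3.1 Definitions

The feasible sets of the *flow subproblem* and of the *linking subproblem* are
$$\mathcal F=\{z\in V\times Y:Gz\le e\},\qquad\mathcal L=\{z\in V\times Y:Hz\le0\}.$$
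The continuous relaxation has value
$$Z(C)=\min\{qz:\ z\in V\times\bar Y,\ Gz\le e,\ Hz\le0\}.\tag{7}$$
Dualizing, in turn, the linking constraints, the flow conservation constraints and the copy constraints $z=z'$ gives
$$Z(F)=\sup_{\alpha\ge0}\ \min_{z\in\mathcal F}\ \big[qz+\alpha Hz\big],\tag{8}$$
$$Z(L)=\sup_{\pi\ge0}\ \min_{z'\in\mathcal L}\ \big[qz'+\pi(Gz'-e)\big],\tag{9}$$
$$Z(D)=\sup_{\mu}\ \min_{z\in\mathcal F,\ z'\in\mathcal L}\ \big[qz+\mu(z-z')\big].\tag{10}$$

These are the bounds of [5]. Indeed, a free multiplier for an equation is a difference of two nonnegative ones, and sharing the objective differently between $z$ and $z'$ in (10) only translates $\mu$. A second letter names the formulation, as in $Z(FS)$. A minimum over the empty set is $+\infty$, so feasibility need not be assumed.

### 3.2 Relative Strength of the Relaxations

The first proposition is a standard form of duality, unrelated to network design. We include its proof so that nothing has to be quoted. The symbol $r^+$ denotes the componentwise positive part of $r$.

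**Proposition 1**

*Let $B$ be a compact convex set, $r$ an affine map and $t$ a real number. Suppose that $qz>t$ for all $z\in B$ with $r(z)\le0$. Then there is $\lambda\ge0$ such that $qz+\lambda r(z)>t$ for all $z\in B$.*

**Proof:**

We may assume $B\neq\emptyset$. Put $\Phi_n(z)=qz+n\|r(z)^+\|^2$ for $n=1,2,\dots$ The compact sets $\{z\in B:\Phi_n(z)\le t\}$ decrease and have no common point, so one of them is empty. For that $n$, let $z_0$ minimize $\Phi_n$ on $B$, and put $\lambda=2n\,r(z_0)^+$. The affine function $qz+\lambda r(z)$ has gradient $\nabla\Phi_n(z_0)$, and $\nabla\Phi_n(z_0)(z-z_0)\ge0$ on $B$ because $B$ is convex. Hence, for all $z\in B$,
$$qz+\lambda r(z)\ \ge\ qz_0+\lambda r(z_0)\ =\ qz_0+2n\|r(z_0)^+\|^2\ \ge\ \Phi_n(z_0)\ >\ t.\qquad\square$$

We come to the theorem of Gendron and Crainic [5, Proposition 3].

**Proposition 2**

a) $Z(CW)=Z(FW)\le Z(LW)=Z(DW)$

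b) $Z(CS)=Z(FS)=Z(LS)=Z(DS)$

c) $Z(CE)=Z(FE)=Z(LE)=Z(DE)$

**Proof:**

We prove parts b) and c) together, in two steps.

*Step 1: no dual exceeds $Z(C)$.* Let $z^*=(v^*,y^*)$ be feasible in (7). If there is no such point, there is nothing to prove. Put $\xi_a=v_a^*/y_a^*$ when $y_a^*>0$, and $\xi_a=0$ otherwise. In the latter case $v_a^*=0$ by (3). Hence the two affine maps
$$z(y)=(v^*,\,y),\qquad z'(y)=\big((y_a\xi_a)_{a\in A},\,y\big)$$
both send $y^*$ to $z^*$. For $y\in Y$, we have $z(y)\in\mathcal F$ by (i). We also have $z'(y)\in\mathcal L$: by (ii), $\rho\xi_a\le\beta$, so $z'(y)$ satisfies the linking constraints, and (iii) applies.

Fix the multipliers in any one of (8)–(10), and substitute $z(y)$ for $z$ and $z'(y)$ for $z'$ in the bracket. The result is an affine function of $y$ whose value at $y^*$ is at most $qz^*$. An affine function on the cube $\bar Y$ attains its minimum at a point of $Y$. At that point the substituted vectors are feasible for the inner minimum, which is therefore at most $qz^*$. Thus $Z(F),Z(L),Z(D)\le Z(C)$.

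*Step 2: every dual reaches $Z(C)$.* Let $t<Z(C)$. Proposition 1, with $B=V\times\bar Y$, gives $\pi,\alpha\ge0$ such that
$$qz+\pi(Gz-e)+\alpha Hz>t\qquad\forall z\in V\times\bar Y.\tag{11}$$
On $\mathcal F$ the second term is nonpositive, so the bracket in (8) exceeds $t$. On $\mathcal L$ the third term is nonpositive, so the bracket in (9) exceeds $t$. For $\mu=\alpha H$, the bracket in (10) is that in (8) plus $-\alpha Hz'\ge0$, so it exceeds $t$ too. Letting $t$ increase to $Z(C)$ proves b) and c).

For part a), the argument for $Z(F)=Z(C)$ did not use (iii), so $Z(CW)=Z(FW)$. Moreover, $W$ and $S$ have the same sets $\mathcal F$ and $\mathcal L$, since (4) follows from (2) when $y_a=1$, and from (2) and (3) when $y_a=0$. They therefore have the same duals (9) and (10), and part b) gives $Z(LW)=Z(DW)=Z(CS)\ge Z(CW)$. $\square$

When (7) is feasible, an optimal solution of its linear programming dual satisfies (11) with "$\ge Z(C)$" in place of "$>t$". For $S$ and $E$, Step 2 then shows that the three suprema are attained, at $\alpha$, $\pi$ and $\alpha H$ respectively.

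Gendron and Crainic also add constraints $y\in K^*$ derived from knapsack inequalities, indicated by a subscript $K^*$. In the decomposition, these constraints may be placed in the flow subproblem, in the linking subproblem, or in both. The same proof gives the corresponding results [5, Propositions 4 and 7].

**Proposition 3**

*Let $K^*\subseteq\mathbb R^A$ be convex, for instance the solution set of a system of linear inequalities. For each formulation, the three placements of $y\in K^*$ give the same decomposition bound, and*

a) $Z(CW_{K^*})\le Z(FW_{K^*})\le Z(LW_{K^*})=Z(DW_{K^*})$

b) $Z(CS_{K^*})\le Z(FS_{K^*})=Z(LS_{K^*})=Z(DS_{K^*})$

c) $Z(CE_{K^*})\le Z(FE_{K^*})=Z(LE_{K^*})=Z(DE_{K^*})$

**Proof:**

Redefine $Y$ as $K^*\cap\{0,1\}^A$, and $\bar Y$ as the convex hull of this finite set. If $Y$ is empty, all the Lagrangean bounds are $+\infty$ and the claims hold. Otherwise $\bar Y$ is compact and convex, and every affine function on $\bar Y$ attains its minimum at a point of $Y$. The proof of Proposition 2 thus applies unchanged. Since $\bar Y\subseteq K^*\cap[0,1]^A$, the new value of (7) is at least $Z(C_{K^*})$. This proves a), b) and c) when $y\in K^*$ is placed in both subproblems.

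Removing it from one subproblem cannot increase (10). For $S$ and $E$, it remains to check that Step 2 still holds. If it is removed from the linking subproblem, the choice $\mu=\alpha H$ still works, because only $Hz'\le0$ was required of $z'$. If it is removed from the flow subproblem, take $\mu=-q-\pi G$. The bracket in (10) becomes
$$\big[qz'+\pi(Gz'-e)\big]-\pi(Gz-e),$$
which exceeds $t$ whenever $z'\in\mathcal L$ and $Gz\le e$. Finally, $W$ and $S$ have the same subproblems under each placement, so the conclusion holds for $W$ as well. $\square$

## 4 Conclusions and Perspectives

We have proved the theorem of Gendron and Crainic for all three formulations, with no assumption on feasibility or on the signs of the costs. The proof compares with earlier ones as follows.

- Relative to [5], it removes the primal interpretations of the duals, the identities between convex hulls and the extreme point argument. The three pairwise comparisons are replaced by one upper estimate and one lower estimate, common to all the duals.

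- Relative to the argument by the integrality property, it removes the appeals to [6] and [7]. The duality on which those results rest is reduced to the few lines of Proposition 1. The underlying reason for the theorem, that flows scale with their design variables, is the same in both arguments. The gain is that the whole proof, prerequisites included, takes about a page.

The proof also shows where stronger bounds must come from. Step 1 needs a linking subproblem in which the flow on each arc can be rescaled independently of the others. Keeping flow conservation constraints in the same subproblem as the linking constraints, as node-based relaxations [1] can do, removes that freedom.

## References

[1] Akhavan Kazemzadeh M.R., Bektaş T., Crainic T.G., Frangioni A., Gendron B. and Gorgone E. (2022), *Node-Based Lagrangian Relaxations for Multicommodity Capacitated Fixed-Charge Network Design*, Discrete Applied Mathematics, 308, 255-275.

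[2] Crainic T.G., Frangioni A. and Gendron B. (2001), *Bundle-Based Relaxation Methods for Multicommodity Capacitated Fixed Charge Network Design*, Discrete Applied Mathematics, 112, 73-99.

[3] Dey S.S., Meunier F. and Morán R. D.A. (2025), *Geoffrion's Theorem Beyond Finiteness and Rationality*, arXiv:2510.10966.

[4] Gendron B. (2019), *Revisiting Lagrangian Relaxation for Network Design*, Discrete Applied Mathematics, 261, 203-218.

[5] Gendron B. and Crainic T.G. (1994), *Relaxations for Multicommodity Capacitated Network Design Problems*, Report, Centre de recherche sur les transports, Université de Montréal.

[6] Geoffrion A.M. (1974), *Lagrangean Relaxation for Integer Programming*, Mathematical Programming Study, 2, 82-114.

[7] Guignard M. and Kim S. (1987), *Lagrangean Decomposition: A Model Yielding Stronger Lagrangean Bounds*, Mathematical Programming, 39, 215-228.

[8] Korman J., McCann R.J. and Seis C. (2013), *A Penalization Approach to Linear Programming Duality with Application to Capacity Constrained Transport*, arXiv:1309.3022.

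[9] McShane E.J. (1973), *The Lagrange Multiplier Rule*, American Mathematical Monthly, 80, 922-925.

[10] Shafiee S. and Kılınç-Karzan F. (2023), *Constrained Optimization of Rank-One Functions with Indicator Variables*, arXiv:2303.18158.

[11] Wei L., Gómez A. and Küçükyavuz S. (2020), *Ideal Formulations for Constrained Convex Optimization Problems with Indicator Variables*, arXiv:2007.00107.
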